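\documentclass[12pt]{article}

\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\X}{\mathcal{X}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\PA}{\mathcal{P}}
\newcommand{\dg}{\textbf{($\dagger$)}}

\begin{document}

\begin{center}
\textbf{\Large A Short Proof of Asymptotic Optimality \\ \ \\ of the Lagrangian Index Policy}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\bigskip

\noindent \textbf{\large Abstract:} We give an elementary proof that the Lagrangian Index Policy (LIP) for homogeneous restless bandits with average reward is asymptotically optimal under the global attractor hypothesis, in the form considered by Avrachenkov, Borkar and Shah. The proof consists of a variance estimate for one time step and a telescoping sum. The function that telescopes is the maximum of finitely many partial sums of rewards along a deterministic trajectory. No fluid limit theorem, stationary law of the $N$ arms, weak convergence or exchangeability is needed, and the attraction need not be uniform. The number of arms and the horizon may tend to infinity in any manner. We also recover the results for infinitely many arms, and show by a three-state example that a convention on the states of index zero is indispensable.

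\section{Introduction}

\subsection{Background}

In the restless bandit problem of Whittle \cite{Whittle}, a controller observes $N$ Markov chains and must keep a prescribed number of them active at every step. See \cite{NinoMora} for a survey. If the constraint is imposed only on average, it can be priced by a Lagrange multiplier, and the problem reduces to a Markov Decision Process (MDP) for one arm. The Lagrangian Index Policy (LIP) activates the arms for which this MDP shows the greatest advantage of activity over passivity \cite{ABS,Brown,GastLP}. Avrachenkov, Borkar and Shah \cite[Section 4]{ABS} show that LIP is asymptotically optimal for identical arms when the associated deterministic dynamics have a global attractor. This result is our subject. We do not discuss their learning algorithms.

Several proofs of results of this kind are available. The one in \cite{ABS} passes to infinitely many arms and uses de Finetti's theorem and a diagonal argument. Weber and Weiss \cite{Weber} and Verloop \cite{Verloop} use fluid limits in continuous time. Gast, Gaujal and Yan \cite{GastW,GastLP} assume uniform attraction and, under a further nondegeneracy condition, obtain exponential rates. Hong, Xie, Chen and Wang \cite{Hong1,Hong2} dispense with the attractor, but for different policies.

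When attraction is only pointwise, the shortest earlier route known to us is the interchange of limits, as in Bena\"im and Le Boudec \cite{Benaim} and Goldsztajn and Avrachenkov \cite{Goldsztajn}. One extends a one-step estimate to a mean-field limit over finite horizons, takes stationary laws of the $N$-armed systems, extracts a weak limit, shows that it is invariant for the deterministic dynamics, and identifies it by means of the attractor. Yan \cite[Theorem 1]{Yan} avoids these steps by Stein's method, and his argument is the closest to ours. It assumes, however, that the deviations from equilibrium along a trajectory are summable and that their infinite sum is continuous in the starting point.

Our observation is that the infinite sum can be replaced by the largest of finitely many partial sums, after an allowance of $\varepsilon$ per step. This function is automatically continuous, and pointwise attraction suffices to construct it. The one-step estimate then gives the theorem directly. The construction comes from ergodic theory and is credited in Section~\ref{sec:background}. To handle random tie-breaking and the rounding of the budget together, we compare two initial segments of one queue.

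Section~\ref{sec:model} sets up the model, and Section~\ref{sec:asympt} contains the whole proof. Section~\ref{sec:ext}, on which that proof does not depend, treats infinitely many arms, ties at index zero and the inequality constraint.

\subsection{Model Formulation and Index Policies}
\label{sec:model}

Arm $i$, $1\le i\le N$, has at time $n$ a state $X^i_n$ in a set $\X$ of $d<\infty$ elements and a control $U^i_n\in\U:=\{0,1\}$. It earns $r(X^i_n,U^i_n)$ and moves according to $p(\cdot|X^i_n,U^i_n)$. Given the past and the current controls, the arms move independently. As in \cite{ABS}, a single arm is irreducible under every stationary policy. A policy, possibly randomized and history dependent, is \emph{admissible} if
\begin{equation}\label{exact}
\sum_{i=1}^N U^i_n=M_N \quad \mbox{for all } n\ge0 .
\end{equation}
Here $M_N$ is any sequence of integers in $[0,N]$ with $\alpha_N:=M_N/N\to\alpha\in(0,1)$. The reward per arm and per step is
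$$
J_{N,T}:=\frac{1}{NT}\,E\left[\sum_{n=0}^{T-1}\sum_{i=1}^N r(X^i_n,U^i_n)\right].
$$
We write $\PA(\X)$ for the simplex of probability vectors on $\X$, $\|\cdot\|$ for the $\ell^1$ norm, and $\mu_n\in\PA(\X)$ for the empirical distribution of $X^1_n,\dots,X^N_n$.

An \emph{occupation measure} is a probability $m$ on $\X\times\U$ whose marginal $\bar m$ on $\X$ satisfies $\bar m(y)=\sum_{x,u}m(x,u)p(y|x,u)$. Whittle's relaxation is the linear program over occupation measures
\begin{equation}\label{LP}
\mbox{maximize } \sum_{x,u}m(x,u)r(x,u) \quad \mbox{subject to } \sum_x m(x,1)=\alpha .
\end{equation}
Let $m_*$ be a solution and $g$ the value. The definition of the index rests on two textbook facts. First, by linear programming duality there is a Lagrange multiplier $\lambda_*$, for which $g$ is also the optimal average reward of the unconstrained MDP with reward $r(x,u)+\lambda_*(u-\alpha)$. Second, the optimality equation of this irreducible MDP has a solution, unique up to an additive constant \cite[Chapter 8]{Puterman}:
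\begin{equation}\label{Bellman}
\begin{aligned}
Q(x,u)&=r(x,u)+\lambda_*(u-\alpha)-g+\sum_y p(y|x,u)V(y),\\
V(x)&=\max_u Q(x,u).
\end{aligned}
\end{equation}
(Subsidizing passivity instead only reverses the sign of $\lambda_*$.) The \emph{Lagrangian index} is $\gamma(x):=Q(x,1)-Q(x,0)$. LIP activates $M_N$ arms of highest index, with ties broken uniformly at random. Let $\X^+,\X^0,\X^-$ be the sets on which $\gamma$ is positive, zero and negative.

The same rule can be applied to a distribution $\mu\in\PA(\X)$. Choose a level $c$ and $\beta\in[0,1]$ with $\mu\{\gamma>c\}+\beta\mu\{\gamma=c\}=\alpha$. Activate with probability $1$ above the level $c$, with probability $\beta$ at that level, and with probability $0$ below it. We call this the \emph{threshold rule} for $\mu$. Whichever pair $(c,\beta)$ is chosen, a state with $\mu(x)>0$ is activated with probability
\begin{equation}\label{phi}
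\varphi_\mu(1|x):=\min\left\{1,\ \frac{(\alpha-\mu\{\gamma>\gamma(x)\})^+}{\mu\{\gamma=\gamma(x)\}}\right\}.
\end{equation}
We read \eqref{phi} as $0$ if the denominator vanishes, and put $\varphi_\mu(0|x):=1-\varphi_\mu(1|x)$ and $m_\mu(x,u):=\mu(x)\varphi_\mu(u|x)$. The next distribution and the current reward are
$$
\Psi(\mu):=\sum_{x,u}m_\mu(x,u)\,p(\cdot|x,u),\qquad R(\mu):=\sum_{x,u}m_\mu(x,u)\,r(x,u).
$$
Thus $\Psi$ is the map $\mu\mapsto\mu P(\mu)$ of \cite{ABS}. The function $\mu\mapsto m_\mu(x,u)$ is continuous: use \eqref{phi} where $\mu(x)>0$, and the bound $0\le m_\mu(x,u)\le\mu(x)$ elsewhere. Hence $\Psi$ and $R$ are continuous.

\section{Asymptotic Optimality}
\label{sec:asympt}

\subsection{Outline}

The argument has three ingredients.
\begin{enumerate}
\item Attraction to a point $\nu^*$ yields a continuous $h$ with $R+h\circ\Psi-h\ge R(\nu^*)-\varepsilon$.
\item Under LIP, $\mu_{n+1}$ is close to $\Psi(\mu_n)$, so this inequality telescopes along $\{\mu_n\}$ up to a small error.
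\item By complementary slackness, $R(\nu^*)=g$.
\end{enumerate}
We use the hypothesis of \cite{ABS} unchanged.\\

\noindent \dg\ \textbf{Global Attractor Hypothesis:} There is a fixed point $\nu^*$ of $\Psi$ such that $\Psi^n(\mu)\to\nu^*$ for every $\mu\in\PA(\X)$.\\

We also adopt the standing convention $|\X^0|\le1$ of \cite[Section 4.3]{ABS}. It enters only in Lemma~\ref{fixed}, and Section~\ref{sec:ties} deals with arbitrary $\X^0$.

\begin{theorem}\label{main}
Assume \dg\ and $|\X^0|\le1$.
\begin{enumerate}
\item[(i)] Every admissible policy satisfies $J_{N,T}\le g+|\lambda_*|\,|\alpha_N-\alpha|+2\|V\|_\infty/T$.
\item[(ii)] Under LIP, $J_{N,T}\to g$ as $\min(N,T)\to\infty$, uniformly in the initial states.
\end{enumerate}
In particular, the long-run average reward per arm of LIP and the optimal one both tend to $g$ as $N\to\infty$.
\end{theorem}

\subsection{Some Background Material}
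\label{sec:background}

A function such as $h$ below is called a subaction in ergodic optimization \cite{Bochi}. See \cite[Proposition 8.6]{Ferreira} for a similar finite construction under a hypothesis on invariant measures. The identity that ends the proof is the one in Garsia's proof of the maximal ergodic theorem \cite{Garsia}.

\begin{lemma}\label{stop}
Assume \dg. For every continuous $f:\PA(\X)\to\mathbb{R}$ and every $\varepsilon>0$ there is a continuous $h:\PA(\X)\to\mathbb{R}$ with
$$
f+h\circ\Psi-h\ \ge\ f(\nu^*)-\varepsilon .
$$
\end{lemma}

\begin{proof}
Put $S_k:=\sum_{j=0}^{k-1}\left(f\circ\Psi^j-f(\nu^*)+\varepsilon\right)$, with $S_0=0$. At each point the summands tend to $\varepsilon$, so the open sets $\{S_k>0\}$, $k\ge1$, cover $\PA(\X)$. By compactness there is a $K$ with $\max(S_1,\dots,S_K)>S_0$ everywhere. Take $h:=\max(S_0,\dots,S_{K-1})$. Then
$$
S_1+h\circ\Psi=\max(S_1,\dots,S_K)\ge h,
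$$
which is the assertion.
\end{proof}

For $f=R$, one may think of $h(\mu)$ as the best profit from running the deterministic system from $\mu$ at a rent of $R(\nu^*)-\varepsilon$ per step, if one has to quit before time $K$.

\subsection{Proof of Asymptotic Optimality}

Put $\delta_N:=|\alpha_N-\alpha|+\sqrt{d/N}$, so that $\delta_N\to0$. The variance bound at the end of the next proof is standard, see \cite[Lemma 1]{GastLP}.

\begin{lemma}\label{step}
Under LIP, for every $n$,
$$
\left|E\left[\frac1N\sum_{i=1}^N r(X^i_n,U^i_n)-R(\mu_n)\right]\right|\le2\|r\|_\infty\delta_N,
\qquad
E\|\mu_{n+1}-\Psi(\mu_n)\|\le3\delta_N .
$$
\end{lemma}

\begin{proof}
Condition on the states at time $n$. Let $\xi^i_n,\zeta^i_n$ be fresh independent uniform variables on $(0,1)$. Queue the arms by decreasing index and, within equal indices, by increasing $\xi^i_n$. We realize LIP by activating the first $M_N$ arms of the queue. We realize the transitions as $X^i_{n+1}=F(X^i_n,U^i_n,\zeta^i_n)$, where $F(x,u,\zeta^i_n)$ has law $p(\cdot|x,u)$.

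The controls $\tilde U^i:=I\{\xi^i_n<\varphi_{\mu_n}(1|X^i_n)\}$ are independent, and their sum has mean $\alpha N$ and variance at most $N$. Since $\varphi_{\mu_n}$ is a threshold rule, they too activate an initial segment of the queue. Two initial segments are nested, so
\begin{equation}\label{mismatch}
\frac1N\,E\sum_i|U^i_n-\tilde U^i|=\frac1N\,E\Big|M_N-\sum_i\tilde U^i\Big|\le\delta_N .
\end{equation}
The controls $\tilde U^i$ earn $R(\mu_n)$ per arm in expectation, which gives the first bound.

The states $F(X^i_n,\tilde U^i,\zeta^i_n)$ are also independent. Their empirical distribution $\tilde\mu$ has mean $\Psi(\mu_n)$, and $\operatorname{Var}\tilde\mu(y)\le\Psi(\mu_n)(y)/N$. By the Cauchy--Schwarz inequality, $E\|\tilde\mu-\Psi(\mu_n)\|\le\sqrt{d/N}$. Finally, \eqref{mismatch} gives $E\|\mu_{n+1}-\tilde\mu\|\le2\delta_N$.
\end{proof}

\begin{lemma}\label{fixed}
If \dg\ holds and $|\X^0|\le1$, then $R(\nu^*)=g$.
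\end{lemma}

\begin{proof}
Summing \eqref{Bellman} against $m_*$ gives $\sum_{x,u}m_*(x,u)(Q(x,u)-V(x))=0$. Since $Q\le V$, the measure $m_*$ is fully active on $\X^+$ and fully passive on $\X^-$. At most one state remains, and the total active mass is $\alpha$. Thus $m_*$ follows the threshold rule for $\pi:=\bar m_*$, with $c=0$. That is, $m_*=m_\pi$, whence $\Psi(\pi)=\pi$ and $R(\pi)=g$. By \dg, $\pi=\nu^*$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
(i) This is Whittle's bound. Under any policy, \eqref{Bellman} and $Q\le V$ give
\begin{equation}\label{upper}
E\,r(X^i_n,U^i_n)\le g-\lambda_*E[U^i_n-\alpha]+E\,V(X^i_n)-E\,V(X^i_{n+1}).
\end{equation}
Average over $i\le N$ and $n<T$, and use \eqref{exact}.

(ii) Fix $\varepsilon>0$ and take $h$ from Lemma~\ref{stop} with $f=R$. As $h$ is bounded and uniformly continuous, there is a $C$ with $|h(\mu)-h(\mu')|\le\varepsilon+C\|\mu-\mu'\|$ for all $\mu,\mu'$. Evaluate the inequality of Lemma~\ref{stop} at $\mu_n$, and use Lemma~\ref{step} to replace $\Psi(\mu_n)$ by $\mu_{n+1}$:
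$$
E\,R(\mu_n)\ge R(\nu^*)-2\varepsilon-3C\delta_N+E\,h(\mu_n)-E\,h(\mu_{n+1}).
$$
Averaging over $n<T$ and using the first bound of Lemma~\ref{step}, we get
\begin{equation}\label{lower}
J_{N,T}\ge R(\nu^*)-2\varepsilon-(3C+2\|r\|_\infty)\delta_N-\frac{2\|h\|_\infty}{T}.
\end{equation}
Here $R(\nu^*)=g$ by Lemma~\ref{fixed}, and $h$ and $C$ do not depend on $N$, $T$ or the initial states. Since $\varepsilon$ is arbitrary, \eqref{lower} and (i) prove (ii).
\end{proof}

\begin{remark}\label{any}
The derivation of \eqref{lower} uses no property of $\gamma$, and it applies equally to $-r$. Hence $J_{N,T}\to R(\nu^*)$ for any ranking of the states whose map $\Psi$ satisfies \dg. With $f(\mu)=-\|\mu-\nu^*\|$ in place of $R$, it gives $\frac1T\sum_{n<T}E\|\mu_n-\nu^*\|\to0$ as $\min(N,T)\to\infty$.
\end{remark}

\section{Extensions and an Example}
\label{sec:ext}

\subsection{Infinitely Many Arms}

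In \cite{ABS}, asymptotic optimality is expressed through three statements about infinitely many arms: independence, optimality, and convergence of the finite systems. We did not need them above, but we prove them so that nothing in that formulation is lost.

Let $X^i_0$, $i\ge1$, be exchangeable, with limiting empirical distribution $\nu_0$, which may be random. The rule called Procedure~2 in \cite{ABS} is
$$
U^i_n=I\{\xi^i_n<\varphi_{\nu_n}(1|X^i_n)\},\qquad X^i_{n+1}=F(X^i_n,U^i_n,\zeta^i_n),
$$
where $\nu_n$ is the limiting empirical distribution at time $n$. Given the states at time $n$, the pairs $(U^i_n,X^i_{n+1})$ are independent. By induction and the strong law for independent bounded variables, the state-control frequencies at time $n$ are a.s.\ $m_{\nu_n}$, and $\nu_{n+1}$ exists and equals $\Psi(\nu_n)$. Under \dg, therefore, $\nu_n\to\nu^*$ a.s.

\begin{theorem}\label{infinite}
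Under the assumptions of Theorem~\ref{main}, the following hold.
\begin{enumerate}
\item[(a)] For all functions $f_1,\dots,f_k$ on $\X$,
$$
E\prod_{i=1}^kf_i(X^i_n)=E\prod_{i=1}^k\nu_n(f_i)\ \longrightarrow\ \prod_{i=1}^k\nu^*(f_i)\quad\mbox{as } n\to\infty .
$$
The states are independent at every time $n$ if $\nu_0$ is deterministic, and in particular at stationarity.
\item[(b)] Among the policies that activate a limiting fraction $\alpha$ of the arms at every step, Procedure~2 maximizes
$$
E\left[\liminf_{T\to\infty}\frac1T\sum_{n=0}^{T-1}\liminf_{N\to\infty}\frac1N\sum_{i=1}^Nr(X^i_n,U^i_n)\right].
$$
For Procedure~2 both lower limits are a.s.\ limits, and the value is $g$.
\item[(c)] Suppose that the $N$-armed systems have exchangeable initial states and that $\mu_0\to\nu_0$ in law. Then the joint law under LIP of the states and controls of finitely many given arms, at finitely many given times, converges to their law under Procedure~2.
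\end{enumerate}
\end{theorem}

Since $\PA(\X)$ is compact, every subsequence has a further one along which $\mu_0$ converges in law. Thus (c) shows that for arbitrary exchangeable initial states, every limit law follows Procedure~2.

\begin{proof}
(a) By symmetry, the left side is unchanged if the labels $1,\dots,k$ are replaced by any $k$ distinct labels. Average over all such choices from $\{1,\dots,N\}$ and let $N\to\infty$. Tuples with a repeated label form a vanishing fraction of all tuples, so the equality follows. The limit follows by bounded convergence. At stationarity the law of $\nu_n$ does not depend on $n$, which forces $\nu_0=\nu^*$.

(b) Procedure~2 earns $R(\nu_n)$ per arm at time $n$, and $R(\nu_n)\to g$ a.s. For any competing policy, average \eqref{upper} over $i\le N$ and $n<T$. The term containing $\lambda_*$ vanishes as $N\to\infty$. Fatou's lemma, applied in $N$ and then in $T$, bounds the criterion by $g$.

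(c) Couple $\mu_0$ with $\nu_0$ so that $E\|\mu_0-\nu_0\|\to0$, with $\mu_0$ conditionally independent of the infinite system given $\nu_0$. Change as few as possible of $X^1_0,\dots,X^N_0$ to obtain the empirical distribution $\mu_0$, choosing uniformly among the ways to do so. This produces the initial law of the $N$-armed system, because an exchangeable law on $\X^N$ is determined by the law of its empirical distribution. Now drive both systems by the same $\xi^i_n,\zeta^i_n$.

Let $a_n$ be the expected fraction of the first $N$ arms whose states differ in the two systems at time $n$. Define $b_n$ likewise for state-control pairs. Then $a_0\to0$ as $N\to\infty$, and $a_{n+1}\le b_n$. By \eqref{mismatch},
\begin{align*}
b_n&\le a_n+\delta_N+E\sum_x\mu_n(x)\,|\varphi_{\mu_n}(1|x)-\varphi_{\nu_n}(1|x)|\\
&\le a_n+\delta_N+E\|m_{\mu_n}-m_{\nu_n}\|+E\|\mu_n-\nu_n\| .
\end{align*}
If $a_n\to0$, then $E\|\mu_n-\nu_n\|\to0$, and so $b_n\to0$ by the uniform continuity of $\mu\mapsto m_\mu$. By induction $b_n\to0$ for every $n$. By symmetry, $b_n$ is the probability of disagreement for each single arm, and a union bound finishes the proof.
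\end{proof}

\subsection{Several States of Index Zero}
\label{sec:ties}

In \cite{ABS} the convention $|\X^0|\le1$ is introduced by choosing an optimal relaxed policy that randomizes in at most one state \cite{Ross}. Such a choice does not alter $\X^0$, which is determined by $\gamma$. It does supply a way to rank the states of $\X^0$, and the theorem holds with this reading as well.

Take $m_*$ to be a vertex of \eqref{LP}. The equality constraints have rank at most $d+1$, so $m_*$ has at most $d+1$ positive entries. By irreducibility every state has positive mass. Hence at most one state uses both controls. Refine the ranking by $\gamma$ inside $\X^0$: first come the states that are fully active under $m_*$, then the randomizing state, then the fully passive ones.

\begin{corollary}
For arbitrary $\X^0$, Theorems~\ref{main} and~\ref{infinite} hold for LIP with the refined ranking, provided its map $\Psi$ satisfies \dg.
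\end{corollary}

\begin{proof}
As before, $m_*$ is active on $\X^+$ and passive on $\X^-$. It therefore follows a threshold rule for the refined ranking, and the rest of Lemma~\ref{fixed} applies. No other step uses $|\X^0|\le1$.
\end{proof}

Tie-breaking is known to matter for Lagrangian indices over a finite horizon \cite{Brown}, and \cite{Hong1} gives an average reward example in which a random tie-breaking policy performs badly. In the following example, uniform tie-breaking fails although \dg\ holds, the multiplier is unique and all transition probabilities are positive.

Let $\X=\{1,2,3\}$ and $\alpha=4/5$. Let $r(3,0)=-1$, with all other rewards zero. From $(x,u)$ an arm moves to state $3$ with probability $q(x,u)$, and otherwise to $1$ or $2$ with equal probabilities. Here $q(1,1)=q(2,0)=0.1$, and $q=0.9$ in the other four cases.

The policy that is always active has reward $0$ and active mass $1$. The policy that is active exactly on $\{1,3\}$ has stationary distribution $(\frac14,\frac14,\frac12)$, reward $0$ and active mass $\frac34$. A mixture of the two occupation measures is feasible for \eqref{LP}, so $g=0$. Their Lagrangian rewards $\lambda_*/5$ and $-\lambda_*/20$ cannot exceed $g$, so $\lambda_*=0$. Then $V=0$ solves \eqref{Bellman}, and $\gamma=(0,0,1)$.

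For any ranking, one application of $\Psi$ leads to a vector $(\frac{1-z}2,\frac{1-z}2,z)$. Under LIP, states $1$ and $2$ are activated with the same probability, so $z$ evolves by
$$
z\mapsto0.9z+0.5(1-z).
$$
Thus \dg\ holds, with limit $z=5/6$, and $R(\nu^*)=-(\frac56-\frac45)=-\frac1{30}$. Under the strict priority order $1,3,2$, state $1$ is fully active and the active mass in state $2$ is $(0.3-0.5z)^+$, so
$$
z\mapsto0.9z+0.1(1-z)+0.8\,(0.3-0.5z)^+ .
$$
This is a contraction with fixed point $17/30$. At that point states $1$ and $3$ have total mass $47/60<4/5$, so state $3$ is fully active and the reward is $0$. By Remark~\ref{any}, LIP with uniform tie-breaking falls short of the optimum by $1/30$ per arm in the limit.

\subsection{The Inequality Constraint}

Suppose that \eqref{exact} and the constraint in \eqref{LP} are replaced by `$\le$'. Then $\lambda_*\le0$ and $\lambda_*(\sum_xm_*(x,1)-\alpha)=0$. LIP now leaves all arms in $\X^-$ passive, and accordingly we set $\varphi_\mu(1|x)=0$ on $\X^-$. Theorem~\ref{main} remains true, with three changes in the proof.

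Part (i) follows from \eqref{upper} because $\lambda_*\le0$. In Lemma~\ref{step}, both initial segments are cut off where $\X^-$ begins, which cannot increase their difference. In Lemma~\ref{fixed}, only the case $\sum_xm_*(x,1)<\alpha$ is new, and then $\lambda_*=0$. Let $m'$ be the occupation measure of the policy that is active exactly on $\X^+\cup\X^0$. By \eqref{Bellman} its reward is $g$. Move along the segment from $m_*$ to $m'$ until the active mass reaches $\alpha$ or the segment ends. The resulting occupation measure has reward $g$ and equals $m_\pi$ for its marginal $\pi$, as required.

\section{Conclusion}

Asymptotic optimality of LIP under the global attractor hypothesis follows from two telescoping sums. The relative value function of one arm bounds the reward of every policy from above, and a maximum of finitely many partial sums bounds the reward of LIP from below. The only probabilistic estimate concerns a single step. Because the number of partial sums is obtained by compactness, the argument gives no explicit rate in $N$. Rates under stronger hypotheses can be found in \cite{GastW,GastLP}.

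\end{document}
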